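# The Price of a Fixed Convex Penalty in Matrix Completion with Mixed Data Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an $m\times n$ matrix of rank $r$, with $m\le n$, be observed through exponential families of mixed types, each entry with an unknown probability of at least $p$. Put $d=m/r$. Sun and Wells bound the mean squared error of a hybrid nuclear norm and max norm estimator by a multiple of $1/(p^2d)$ and ask for a lower bound. Information theory accounts for only $1/(pd)$. We determine, up to a factor $\log^{2/3}m$, the best rate attainable by any convex penalty fixed before the sampling scheme is seen. It is $\min\{1/(p^2d),(pd)^{-2/3}\}$. For $p\ge d^{-1/4}$, therefore, no such penalty improves their bound. For smaller $p$, maximum likelihood over a new polytope improves it and nearly attains the limit. In the norm weighted by the sampling probabilities, the corresponding rate is $\min\{1/(pd),d^{-2/3}\}$. The lower bounds assume no symmetry or separability of the penalty, and they extend to tuning by an oracle.

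## 1 Introduction

Penalized likelihood is the standard approach to completing a noisy low-rank matrix. When sampling is nearly uniform, the nuclear norm penalty is essentially minimax optimal. This is known for additive noise (Klopp 2014), for one exponential family (Lafond 2015), and for several families in one matrix (Alaya and Klopp 2019).

Non-uniform sampling is harder. Salakhutdinov and Srebro (2010) showed that it can make the nuclear norm perform badly, and two remedies have been studied. The first weights the penalty by the row and column frequencies (Negahban and Wainwright 2012; Foygel et al. 2011). The second seeks one penalty that works under all sampling schemes. The usual candidate is the max norm, whose guarantees have a slow, square-root rate (Foygel and Srebro 2011; Cai and Zhou 2016). Fang et al. (2018) added the two norms in order to combine their advantages.

Sun and Wells (2020) extended this hybrid penalty to mixed data types. Their error bound, like that of Alaya and Klopp, grows as $p^{-2}$, where $p$ is the smallest sampling probability. They leave the lower bound open. Minimax arguments give only $p^{-1}$, and they cannot give substantially more (Remark 1). The extra factor could thus come from the proof, from the particular penalty, or from the use of a fixed convex penalty.

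We decide between these possibilities. Let $\Theta$ be an $m\times n$ matrix of canonical parameters, with $m\le n$, and suppose that

1. $\Theta$ has rank at most $r$ and entries in $[-\gamma,\gamma]$;
2. entry $e$ is observed with an unknown probability $\pi_e\ge p$.

Write $d=m/r$ and $\|H\|_\Pi^2=\sum_e\pi_eH_e^2$. The two errors considered by Sun and Wells are
$$
\mathrm{err}_F=\frac{\|\widehat\Theta-\Theta\|_F^2}{mn},\qquad 
\mathrm{err}_\Pi=\frac{\|\widehat\Theta-\Theta\|_\Pi^2}{mn}.
$$
For $\star\in\{F,\Pi\}$, call a level $t$ attainable if some convex penalty yields a penalized likelihood estimator with $\mathbb P(\mathrm{err}_\star\le t)\ge1/2$ for all such $(\Theta,\pi)$. The penalty may depend on $m,n,r,p,\gamma$ and the data types. Let $\mathcal R_\star$ be the infimum of the attainable levels.

**Theorem 1.** *In the model of Sun and Wells, if $p\le c$ and $pd\ge C$, then*
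$$
c\min\Big\{\frac1{p^2d},\frac1{(pd)^{2/3}}\Big\}\le\mathcal R_F\le C\min\Big\{\frac1{p^2d},\Big(\frac{\log 2m}{pd}\Big)^{2/3}\Big\},
$$
$$
c\min\Big\{\frac1{pd},\frac1{d^{2/3}}\Big\}\le\mathcal R_\Pi\le C\min\Big\{\frac1{pd},\Big(\frac{\log 2m}{d}\Big)^{2/3}\Big\}.
$$

The first term in each minimum is the bound of Sun and Wells. Up to constants, it is optimal among all convex penalties when $p\ge d^{-1/4}$ for $\mathrm{err}_F$, and when $p\ge d^{-1/3}$ for $\mathrm{err}_\Pi$. For smaller $p$ it can be improved polynomially. In particular, their Frobenius bound is vacuous for $p\le d^{-1/2}$, whereas our estimator is consistent as soon as $pd/\log 2m\to\infty$.

The closest lower bounds in matrix completion are the examples of Salakhutdinov and Srebro (2010) and Foygel et al. (2011), each of which concerns one penalty. In linear regression, Zhang, Wainwright and Jordan (2017) prove a polynomial gap for coordinate-separable penalties. Celentano and Montanari (2022) and Tan, Yang and Rush (2026) obtain asymptotic barriers for convex penalties under Gaussian and rotationally invariant designs, respectively. Our construction exploits the conflict between suppressing noise and preserving signal that Bellec (2018) studies for a fixed design. To our knowledge, neither a polynomial gap for arbitrary convex penalties in matrix completion nor the rates in Theorem 1 were previously known.

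Section 2 fixes notation and Section 3 specifies the model. Section 4 states the full results, and Section 5 constructs the new penalty. The proofs are in Appendix A and the auxiliary lemmas are in Appendix B.

## 2 Preliminaries

### 2.1 Exponential Family

A natural exponential family has densities $\exp\{\theta y-G(\theta)\}$ with respect to a base measure. In the interior of the parameter space, its mean is $G'(\theta)$, its variance is $G''(\theta)$, and
$$
\frac{d}{d\theta}\mathbb E_\theta\varphi(Y)=\mathrm{Cov}_\theta(\varphi(Y),Y)
\tag{1}
$$
for $\varphi$ of at most linear growth. Gaussian, Bernoulli, Poisson, Gamma and negative binomial data are of this form when their nuisance parameters are known. For the last two we measure $\theta$ from an interior reference point.

### 2.2 Matrix Norms and Penalties

The nuclear norm $\|T\|_*$ is the sum of the singular values of $T$. The max norm $\|T\|_{\max}$ is the minimum, over factorizations $T=PQ^\top$, of the product of the largest Euclidean row norms of $P$ and $Q$. We use the standard inequalities
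$$
\|T\|_{\max}\le\|T\|_*\le\sqrt{mn}\,\|T\|_{\max}.
\tag{2}
$$

Let $\mathcal C=[-\gamma,\gamma]^{m\times n}$. A *penalty* is any proper, lower semicontinuous, convex function $R:\mathcal C\to\mathbb R\cup\{+\infty\}$. Convex constraints are included.

## 3 Model Specification

### 3.1 Set up and assumptions

Let $1\le r\le m\le n$ and $\mathcal M_r=\{\Theta\in\mathcal C:\operatorname{rank}\Theta\le r\}$. Each entry $e=(i,j)$ has a known type, with log-partition function $G_e$. The variable $Y_e$ has that type and parameter $\Theta_e$, and $\delta_e$ is Bernoulli$(\pi_e)$. All these variables are independent, and we observe $(\delta_e,\delta_eY_e)_e$.

Sun and Wells assign types by columns. Theorems 2 and 3 allow any assignment, so the convention $m\le n$ costs only a transposition.

**Assumption 1.** $\pi_e\ge p>0$ for every $e$.

**Assumption 2.** $L^2\le G_e''\le U^2$ on $[-\gamma-1/K,\gamma+1/K]$ for every $e$, where $K,L,U>0$.

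Assumption 2 is always in force. The positive constants $c,C$ depend only on $(\gamma,K,L,U)$ and may change from line to line.

### 3.2 Estimation Procedure

The negative log-likelihood and the estimator with penalty $R$ are
$$
\ell(T)=\sum_e\delta_e\{G_e(T_e)-Y_eT_e\},\qquad
\widehat\Theta\in\operatorname*{argmin}_{T\in\mathcal C}\{\ell(T)+R(T)\}.
\tag{3}
$$
The hybrid estimator has $R=\lambda_*\|\cdot\|_*+\lambda_{\max}\|\cdot\|_{\max}$.

We say that $T$ lies on the *path* of $R$ if $R(T)<\infty$ and $T$ minimizes $\ell$ over $\{X\in\mathcal C:R(X)\le R(T)\}$. The path contains the minimizers of $\ell+\lambda R$ for all $\lambda>0$, as well as all the corresponding constrained estimators. An *oracle rule* is a measurable function of the data and of the true pair $(\Theta,\pi)$.

We quote one upper bound. Suppose that types are assigned by columns, before any transposition, and that all row and column sums of $\pi$ are at most $\mu$. Under Assumptions 1 and 2, Theorem 2 of Alaya and Klopp (2019, arXiv version) gives a multiple of the nuclear norm, depending on $\pi$ only through $\mu$, for which
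$$
p\,\mathrm{err}_F\le\mathrm{err}_\Pi\le\frac{Cr(\mu+\log^3n)}{p\,mn}
\tag{4}
$$
with probability at least $1-4/(m+n)$. Sun and Wells state this rate with $\mu=n$ for the hybrid estimator.

## 4 Theoretical Properties

In the lower bound we also allow a ceiling $q$ on the sampling probabilities, so that the result covers sparse sampling. For $0<p\le q\le1$, put
$$
\nu_F=\min\{q/p,\,(pqd)^{1/3}\},\qquad \nu_\Pi=\min\{q/p,\,(q^2d)^{1/3}\}.
$$

**Theorem 2.** *There are constants $c,C$ with the following property. Define the events*
$$
E_F=\{\mathrm{err}_F\le c\,\nu_F/(pd)\},\qquad E_\Pi=\{\mathrm{err}_\Pi\le c\,\nu_\Pi/d\}.
$$
*Let $\star\in\{F,\Pi\}$ and suppose that $\nu_\star\ge C$. There is a finite family of pairs $(\Theta,\pi)$, with $\Theta\in\mathcal M_r$ and $p\le\pi_e\le q$, such that the following hold when the pair is drawn uniformly from the family.*

*(a) For every penalty $R$ and every oracle rule selecting a minimizer in (3),*
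$$\mathbb P(E_\star)\le Ce^{-cr\nu_\star}.$$

*(b) For any penalties $R_1,\dots,R_M$ and every oracle rule selecting a point on one of their paths,*
$$\mathbb P(E_\star)\le C\sqrt{Md}\,e^{-cr\nu_\star}.$$

*(c) For every oracle rule selecting $\lambda_*,\lambda_{\max}\ge0$ and a corresponding hybrid estimator,*
$$\mathbb P(E_\star)\le Cd\sqrt n\,e^{-cr\nu_\star}.$$

*The schemes in the family are constant along rows, take two values, and are row permutations of one another.*

By the last statement, it does not help to know the sampling scheme up to the labels of its rows. When $\nu_\star=q/p$, the lower bound matches (4) with $\mu=qn$.

As an illustration of (b), take $r=q=1$ and $p=m^{-1/4}$. An oracle may choose among $\exp(cm^{1/4})$ arbitrary convex penalties and then tune the chosen one. Its Frobenius error is still at least $cm^{-1/2}$ with high probability, although order $m^{-3/4}\log m$ is attainable by Remark 1 below.

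For the upper bound, write $D=rn\log 2m$.

**Theorem 3.** *There is a constant $\epsilon_0\in(0,1/2]$ such that the following holds for $1/m\le\epsilon\le\epsilon_0$. Let $\mathcal P_\epsilon\subset\mathcal C$ be the polytope of Section 5, which does not depend on $\pi$. For every $\Theta\in\mathcal M_r$ and every $\pi\in[0,1]^{m\times n}$, with probability at least $1-3e^{-D}$, every minimizer of $\ell$ over $\mathcal P_\epsilon$ satisfies*
$$
\widehat\Theta-\Theta=\bar H+B,\qquad \|\bar H\|_\Pi^2\le CD/\epsilon,\qquad \max_e|B_e|\le C\epsilon .
$$
*Consequently,*
$$
\|\widehat\Theta-\Theta\|_\Pi^2\le C\Big(\frac D\epsilon+\epsilon^2\sum_e\pi_e\Big),\qquad
\|\widehat\Theta-\Theta\|_F^2\le C\Big(\frac D{p\epsilon}+\epsilon^2mn\Big),
\tag{5}
$$
*where the second inequality uses Assumption 1.*

The two theorems also give the rate when only the sample size is restricted.

**Corollary 1.** *Let $Crn\le N\le mn$. Over $\Theta\in\mathcal M_r$ and all schemes with $\sum_e\pi_e\le N$, the infimum of the attainable levels of $N^{-1}\|\widehat\Theta-\Theta\|_\Pi^2$ lies between $c(rn/N)^{2/3}$ and $C(D/N)^{2/3}$.*

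The exponent in the corresponding max norm guarantees is $1/2$.

**Remark 1.** Without convexity the exponent is $1$. Maximum likelihood over a fixed net of $\mathcal M_r$ has $\|\widehat\Theta-\Theta\|_\Pi^2\le CD$ under every scheme (Lemma 5, a standard argument). Up to a logarithm, it attains $\mathrm{err}_\Pi\lesssim1/d$ and $\mathrm{err}_F\lesssim1/(pd)$. Thus $\nu_\star$ measures the loss caused by fixing a convex penalty in advance.

## 5 Construction of the Penalty

For $\epsilon\le1/(4\gamma)$ and $|x|\le\gamma$, let
$$
a_\pm(x)=x\pm\epsilon(\gamma^2-x^2).
$$
Both functions map $[-\gamma,\gamma]$ onto itself and have derivative at least $1/2$. The function $a_+$ is concave and $a_-$ is convex. We surround each candidate matrix $X$ by the box
$$
\mathrm{Box}(X)=\prod_e[a_-(X_e),a_+(X_e)]
$$
and take the convex hull of these boxes.

The centers need a small bias correction. Let $t_e(x,y)$ minimize $G_e(t)-yt$ over $[a_-(x),a_+(x)]$, and put
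$$
w_e(x,y)=y-G_e'(t_e(x,y)),\qquad \zeta_e(x,y)=w_e(x,y)-2\epsilon x\,|w_e(x,y)|.
$$
Let $\chi_e(\theta)$ be the smallest $x\in[-\gamma,\gamma]$ with $\mathbb E_\theta\zeta_e(x,Y_e)=0$. It exists by Lemma 4.

By Lemma 3 there is a set $\mathcal N_0\subset\mathcal M_r$, with $\log|\mathcal N_0|\le CD$, that approximates every member of $\mathcal M_r$ within $1/m$ entrywise. Define
$$
\mathcal N=\{(\chi_e(\Theta^0_e))_e:\Theta^0\in\mathcal N_0\},\qquad
\mathcal P_\epsilon=\operatorname{conv}\bigcup_{X\in\mathcal N}\mathrm{Box}(X).
$$
The penalty is $0$ on $\mathcal P_\epsilon$ and $+\infty$ elsewhere.

To see why the widths are chosen concave, consider a mixture of centers whose entry $e$ has mean $\bar X_e$ and variance $\sigma_e^2$. The mixed box has half-width $\epsilon(\gamma^2-\bar X_e^2-\sigma_e^2)$ at $e$. Mixing thus reduces the room available for fitting $Y_e$, and the likelihood registers this loss only if $e$ is observed. A fixed constraint thereby imitates the design-dependent variance penalty of Q-aggregation (Dai, Rigollet and Zhang 2012).

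## 6 Concluding Remarks

For $d^{-1/4}\le p\le c$, the factor $p^{-2}$ in the bound of Sun and Wells is shared by every fixed convex penalty. Removing it requires giving up convexity or letting the estimator use the observed pattern in another way, as weighted nuclear norms do.

Three limitations remain. Our bounds differ by a factor $\log^{2/3}2m$ in the regime of small $p$. The polytope is built from exponentially many boxes, and we claim no efficient algorithm for it. Finally, the hard matrices can be supported on few rows. The assumptions of Sun and Wells allow this, but an additional incoherence condition might change the rate.

## Appendix A: Theoretical Results

### Proof of Theorem 2

We couple two copies of the problem so that they share most of their data, while the signal of each correlates with noise observed by the other. We then show that convexity prevents both estimates from being accurate. For a set $A$ of rows, $\sum_A$ denotes summation over all entries in those rows.

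**Step 1: the family.** Let $\eta\le1/4$ be a small constant, fixed in Step 5. Until then, $c$ and $C$ do not depend on $\eta$. Take integers $k,h\ge1$ and a probability $p_0\in[p,q)$, put $\nu=\sqrt{qk}$, and assume that
$$
\nu\ge1,\qquad \nu^3\le\eta q^2d,\qquad p_0kh\le\eta\nu,\qquad 4kh\le d.
\tag{6}
$$
These parameters are chosen in Step 7. From (6),
$$
\nu\le k,\qquad k\nu\le\eta d,\qquad r\nu\le qm,\qquad qn\ge\sqrt n.
\tag{7}
$$
Call an event *negligible* if its probability is at most $C_\eta e^{-c_\eta r\nu}$, where these two constants may depend on $\eta$.

Fix $rk$ disjoint *cells*, each consisting of $s=\lfloor d/k\rfloor$ rows, and arrange them in $r$ groups of $k$ cells. A member of the family is given by signs $v\in\{\pm1\}^{r\times n}$ and a set $A$ consisting of $h$ rows from each cell. Set
$$
(\Theta_{ij},\pi_{ij})=\begin{cases}(\gamma v_{gj},\,p_0)&\text{if $i\in A$ lies in group $g$},\\ (0,\,q)&\text{if }i\notin A.\end{cases}
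$$
Then $\Theta\in\mathcal M_r$. Write $T$ for the output of the oracle rule, and call $T$ *accurate* if
$$
\sum_A(T_e-\Theta_e)^2\le\eta^2rkhn\qquad\text{and}\qquad\sum_{A^c}T_e^2\le\eta^2mn/k.
\tag{8}
$$
We bound the probability of accuracy.

**Step 2: the coupling.** The *base* $\mathcal B$ has two independent parts. The first is a uniformly random set $A_0$ consisting of $h-1$ rows from each cell. The second is an array $(\delta^0_e,Y^0_e)$ drawn with $\Theta=0$ and $\pi\equiv q$. Put
$$
\xi_e=\delta_e^0(Y_e^0-G_e'(0)),\qquad z_e=\delta_e^0+|\xi_e|.
$$
Given the base, generate a *replica* as follows.

1. Independently in each cell, choose one uniform row outside $A_0$. Let $I$ be the set of chosen rows, let $I_g$ be its part in group $g$, and put $A=A_0\cup I$.
2. Put $\psi_{gj}=\tanh(\nu^{-1}\sum_{i\in I_g}\xi_{ij})$ and $\bar\psi_{gj}=\mathbb E[\psi_{gj}\mid I]$. Draw the signs independently, with
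$$\mathbb P(v_{gj}=\pm1\mid\mathcal B,I)=\tfrac12\pm\tfrac14(\psi_{gj}-\bar\psi_{gj}).$$
3. Outside $A$, use the base data. On $A$, draw fresh data from the pair $(\Theta,\pi)$ given by $(A,v)$.

Given $(A_0,I)$, the signs are independent and uniform, and they are independent of the base data outside $I$. Hence $\mathcal O=(A,v,\text{data})$ has exactly the law considered in the theorem. Also, the law of $\mathcal O$ given $(A_0,I)$ depends only on $A$. This gives the following two facts.

**(F1)** Given $\mathcal O$, the set $I$ contains one uniform row of $A$ in each cell, independently over cells.

**(F2)** Given $(\mathcal O,I)$, the vectors $(\xi_{ij})_{i\in I_g}$ are independent over $(g,j)$. By Bayes' rule, each has density $1+\frac12v_{gj}(\psi_{gj}-\bar\psi_{gj})\le2$ with respect to its original law.

Note that $T$ is a function of $\mathcal O$.

**Step 3: an accurate estimate correlates with the discarded noise.** We claim that there is a constant $c_1>0$ such that, for all small $\eta$ and outside a negligible event, accuracy implies
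$$
\sum_I\xi_eT_e\ge c_1r\nu n.
\tag{9}
$$

Let $e=(i,j)$ with $i\in I_g$. By (F2), $\mathbb E[\xi_e\mid\mathcal O,I]=v_{gj}\beta_e$, where
$$
\beta_e=\tfrac12\mathbb E\big[\xi_e\{\tanh(\sigma+\xi_e/\nu)-\tanh\sigma\}\bigm|I\big],\qquad 
\sigma=\nu^{-1}\sum_{i'\in I_g\setminus\{i\}}\xi_{i'j}.
$$
Here we used that, given $I$, the variable $\xi_e$ is centered and independent of $\sigma$.

The integrand lies between $0$ and $\xi_e^2/\nu$. With $b$ from Lemma 1, it is at least $c/\nu$ on the event $\{|\sigma|\le2U,\ \xi_e>b\}$. This event has probability at least $3qb/4$, because $\mathbb E[\sigma^2\mid I]\le U^2$. Since $q/\nu=\nu/k$, we obtain $c\nu/k\le\beta_e\le C\nu/k$. Therefore
$$
\mathbb E\Big[\sum_I\xi_eT_e\Bigm|\mathcal O,I\Big]\ge\sum_I\beta_e(\gamma-|T_e-\Theta_e|)\ge c\,r\nu n-\frac{C\nu}k\sum_I|T_e-\Theta_e|.
\tag{10}
$$

Condition on an $\mathcal O$ for which $T$ is accurate. By (F1), the last sum in (10) consists of $rk$ independent row contributions in $[0,2\gamma n]$. By (8) and Cauchy–Schwarz, its mean is
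$$h^{-1}\sum_A|T_e-\Theta_e|\le\eta rkn.$$
By the Chernoff bound (20), it is at most $C\eta rkn$ except with probability $e^{-\eta rk}$.

Next condition on $(\mathcal O,I)$, so that $T$ is fixed, and put $V_{gj}=\nu^{-1}\sum_{i\in I_g}\xi_{ij}T_{ij}$. For these fixed coefficients, Lemma 1 shows that under the original law of $\xi$,
$$
\mathbb E\exp\{\pm V_{gj}/(K\gamma)\}\le(1+Cq/\nu^2)^k\le C.
$$
By (F2), the $rn$ variables $V_{gj}$ are conditionally independent and satisfy the same bound with $2C$. Bernstein's inequality shows that $\sum_I\xi_eT_e=\nu\sum_{g,j}V_{gj}$ falls more than $\eta r\nu n$ below its conditional mean with probability at most $e^{-c\eta^2rn}$.

Both exceptional events are negligible by (7). Together with (10), this proves (9).

**Step 4: a second replica.** Let $\mathcal G$ be the event, determined by the base, that
$$
\max_i\sum_jz_{ij}\le Cqn\qquad\text{and}\qquad\sum_ez_e^2\le Cqmn.
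$$
By Lemma 2, its complement has probability at most $me^{-qn}+Ce^{-c\sqrt{qmn}}$, which is negligible by (7).

For the fresh data of a replica, put $Z=\sum_A\delta_e(1+|Y_e-G_e'(\Theta_e)|)$. The expected number of fresh observations is $p_0rkhn\le\eta r\nu n$. By Lemma 2, outside a negligible event,
$$
Z\le C\eta r\nu n.
\tag{11}
$$

Now generate a second replica, independently of the first given $\mathcal B$, and mark its objects with a tilde. Condition on the base and the second replica, and suppose that $\mathcal G$ holds and $\tilde T$ is accurate. Then $\sum_Iz_e|\tilde T_e|$ is a sum of $rk$ independent row contributions in $[0,Cn]$.

Each row outside $A_0$ belongs to $I$ with probability at most $1/(s-h+1)\le4k/d$. The rows outside $A_0$ are those of $\tilde A^c$ and those of $\tilde I$. Applying Cauchy–Schwarz to the former, we find that the conditional mean is at most
$$
\frac{4k}d\Big(\sqrt{Cqmn}\,\sqrt{\eta^2mn/k}+Crkqn\Big)\le C\Big(\eta+\frac{k\nu}d\Big)r\nu n\le C\eta r\nu n.
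$$
By (20), outside a negligible event, accuracy of $\tilde T$ implies
$$
\sum_Iz_e|\tilde T_e|\le C\eta r\nu n.
\tag{12}
$$
The statements (9), (11) and (12) also hold with the replicas exchanged.

**Step 5: the key inequality.** Put
$$
f_e(t)=\delta^0_e\{G_e(t)-G_e(0)-Y_e^0t\},\qquad S=\sum_{A^c}f_e(T_e),\qquad\tilde S=\sum_{\tilde A^c}f_e(\tilde T_e).
$$
The function $f_e$ is convex, $f_e(0)=0$, and $|f_e'(t)+\xi_e|\le U^2\delta_e^0|t|$ on $[-\gamma,\gamma]$. In particular $|f_e(t)|\le Cz_e|t|$. We claim that
$$
\langle\nabla\tilde\ell(\tilde T),T-\tilde T\rangle\le S-\tilde S-\sum_I\xi_eT_e+C\Big(\sum_Iz_e|\tilde T_e|+\sum_{\tilde I}z_e|T_e|+\tilde Z\Big).
\tag{13}
$$
This can be checked entry by entry.

- Outside $A\cup\tilde A$, convexity gives $f_e'(\tilde T_e)(T_e-\tilde T_e)\le f_e(T_e)-f_e(\tilde T_e)$.
- On $A\setminus\tilde A=I\setminus\tilde I$, convexity gives $f_e(\tilde T_e)-f_e'(\tilde T_e)\tilde T_e\le f_e(0)=0$. Hence
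$$f_e'(\tilde T_e)(T_e-\tilde T_e)\le-f_e(\tilde T_e)+f_e'(\tilde T_e)T_e\le-f_e(\tilde T_e)-\xi_eT_e+Cz_e|\tilde T_e|.$$
- The rows of $\tilde A$ contribute at most $C\tilde Z$ to the left side. Their only possibly negative contributions to the right side are $f_e(T_e)$ on $\tilde I\setminus I$ and $-\xi_eT_e$ on $\tilde I\cap I$. Both are offset by $Cz_e|T_e|$.

Fix $\eta$ so small that (9) applies and that (11) and (12) bound the last term of (13) by $c_1r\nu n/2$. Put $\Delta=c_1r\nu n/4$. We have shown that there is a negligible event $\mathcal E\supset\mathcal G^c$ with the following property. Outside $\mathcal E$, (11) holds for both replicas, and if both estimates are accurate, then
$$
\langle\nabla\tilde\ell(\tilde T),T-\tilde T\rangle\le S-\tilde S-2\Delta,\qquad
\langle\nabla\ell(T),\tilde T-T\rangle\le\tilde S-S-2\Delta.
\tag{14}
$$

**Step 6: convexity of the penalty.** We pass from two replicas to one by the squaring argument familiar from the forking lemma (Bellare and Neven 2006).

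*(a)* By first-order optimality in (3), the left sides of (14) are at least $R(\tilde T)-R(T)$ and $R(T)-R(\tilde T)$, respectively. Adding gives $0\le-4\Delta$. So both estimates can be accurate only on $\mathcal E$. The replicas are independent and identically distributed given the base, and hence
$$
\mathbb P(T\text{ accurate})^2\le\mathbb E\big[\mathbb P(T\text{ accurate}\mid\mathcal B)^2\big]\le\mathbb P(\mathcal E).
$$

*(b)* Label each replica by the index of its chosen penalty and by $\lfloor S/\Delta\rfloor$. On $\mathcal G$ we have $|S|\le C\sum_ez_e\le Cmn\le Cd\Delta$. So the number $\Lambda$ of labels possible on $\mathcal G$ is at most $CMd$.

Suppose that, outside $\mathcal E$, both estimates are accurate and have the same label. They lie on the path of the same penalty $R$, and by symmetry we may assume $R(T)\le R(\tilde T)$. Then $\tilde T$ minimizes $\tilde\ell$ over a convex set containing $T$, so the first inner product in (14) is nonnegative. But $|S-\tilde S|<\Delta$, so (14) makes it smaller than $-\Delta$, a contradiction. Jensen's inequality and Cauchy–Schwarz now give
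$$
\mathbb P(T\text{ accurate},\,\mathcal G)^2\le\Lambda\,\mathbb E\Big[1_{\mathcal G}\sum_l\mathbb P(T\text{ accurate with label }l\mid\mathcal B)^2\Big]\le\Lambda\,\mathbb P(\mathcal E).
\tag{15}
$$

*(c)* Every hybrid estimator lies on the path of $R_\kappa=(1-\kappa)\|\cdot\|_*+\kappa\|\cdot\|_{\max}$ for some $\kappa\in[0,1]$. Put $\tau=c_2/d$ for a small constant $c_2$, and use the labels $(\lfloor n\kappa/\tau\rfloor,\lfloor S/\Delta\rfloor)$. Then $\Lambda\le Cnd^2$.

Suppose again that, outside $\mathcal E$, both estimates are accurate and have the same label. By symmetry assume $R_\kappa(T)\le R_{\tilde\kappa}(\tilde T)$. Since $|\kappa-\tilde\kappa|\le\tau/n$, (2) gives $R_{\tilde\kappa}\le(1+\tau)R_\kappa$. Thus $T/(1+\tau)$ belongs to the convex set over which $\tilde T$ minimizes $\tilde\ell$. It follows that
$$
\langle\nabla\tilde\ell(\tilde T),T-\tilde T\rangle\ge-\tau\,|\langle\nabla\tilde\ell(\tilde T),T\rangle|\ge-C\tau\Big(\sum_ez_e+\tilde Z\Big)\ge-C\tau mn\ge-\Delta
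$$
when $c_2$ is small. This contradicts (14), so (15) applies again.

Taking square roots and adding $\mathbb P(\mathcal G^c)$, we find that the probability of accuracy obeys the three bounds of the theorem, with $\nu$ in place of $\nu_\star$.

**Step 7: the parameters.** We may assume $\eta\nu_\star\ge2$. Take $k=\lfloor(\eta\nu_\star)^2/q\rfloor$. Then $1\le\eta\nu_\star/2\le\nu\le\eta\nu_\star$. In particular $\nu\le\eta q/p$, and the first two conditions of (6) hold.

For $\star=\Pi$, take $h=1$ and $p_0=\eta q/\nu\in[p,q)$. Then $p_0k=\eta\nu$ and $k\le\nu^3/q\le\eta d$, so (6) holds. By (8), an inaccurate estimate has
$$
\|T-\Theta\|_\Pi^2>\eta^2\min\Big\{p_0rkn,\frac{qmn}k\Big\}=\eta^2rn\min\Big\{\eta\nu,\frac{q^2d}{\nu^2}\Big\}=\eta^3\nu rn.
$$

For $\star=F$, we have $\nu^3\le pqd$. Take $p_0=p$ and $h=\lfloor\eta q/(p\nu)\rfloor\ge1$. Then
$$\frac{\eta\nu}{2p}\le kh\le\frac{\eta\nu}p\le\eta d,$$
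so (6) holds. An inaccurate estimate has
$$
\|T-\Theta\|_F^2>\eta^2rn\min\Big\{kh,\frac{qd}{\nu^2}\Big\}\ge\frac{\eta^3\nu rn}{2p}.
$$

After division by $mn$, these inequalities show that $E_\star$ implies accuracy when the constant in its definition is small. $\square$

### Proof of Theorem 3

Choose $\Theta^0\in\mathcal N_0$ within $1/m$ of $\Theta$ entrywise, and put $x_e=\chi_e(\Theta_e^0)$, so that $x\in\mathcal N$. Write $t_e,w_e,\zeta_e$ for the functions of Section 5 evaluated at $(x_e,Y_e)$. For $H\in[-2\gamma,2\gamma]^{m\times n}$, define
$$
Q(H)=\sum_e\delta_e(\zeta_eH_e-\epsilon|w_e|H_e^2),\qquad V(H)=\sum_e\delta_eH_e^2,\qquad\Gamma(H)=\sum_e\delta_eH_e^2\,1\{w_eH_e<0\}.
$$

**Step 1: concentration.** For fixed $H$ and $u\ge D$, each of the following holds with probability at least $1-e^{-u}$:
$$
Q(H)\le-c\epsilon\|H\|_\Pi^2+Cu/\epsilon,\qquad V(H)\le2\|H\|_\Pi^2+Cu,
\tag{16}
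$$
$$
\Gamma(H)\ge c\|H\|_\Pi^2-Cu.
\tag{17}
$$
The bounds on $V$ and $\Gamma$ follow from (20), since $w_e$ takes each sign with probability at least $b$ by Lemma 4.

For $Q$, put $y_e=\zeta_eH_e-\epsilon|w_e|H_e^2$. Lemma 4 gives
$$
\mathbb Ey_e\le C|H_e|/m-b^2\epsilon H_e^2,\qquad|y_e|\le C|H_e|\,(1+|Y_e-G_e'(\Theta_e)|).
$$
For $0<\lambda\le c$, Taylor's formula and Lemma 1 then yield
$$
\mathbb Ee^{\lambda y_e}\le1+\lambda\mathbb Ey_e+C\lambda^2H_e^2\le1+Cm^{-2}+(C\lambda^2-b^2\epsilon\lambda)H_e^2.
$$
Take $\lambda$ to be a small constant multiple of $\epsilon$. By independence,
$$\mathbb Ee^{\lambda Q(H)}\le\exp\big(Cn/m-c\epsilon^2\|H\|_\Pi^2\big).$$
Since $n/m\le CD$, Markov's inequality proves the claim.

Let $J=\lceil1/\epsilon\rceil$. By a union bound, with probability at least $1-3e^{-D}$, (16) holds with $u=CD$ for all $H\in\mathcal N-x$, and (17) holds with $u=CJD$ for all averages of $J$ elements of $\mathcal N-x$. We work on this event.

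**Step 2: the basic inequality.** Let $T$ minimize $\ell$ over $\mathcal P_\epsilon$. There is a probability distribution $\alpha$ on $\mathcal N$ such that, for $X\sim\alpha$,
$$
\mathbb E_\alpha a_-(X_e)\le T_e\le\mathbb E_\alpha a_+(X_e)\qquad\text{for all }e.
\tag{18}
$$
Here $\mathbb E_\alpha$ is taken with the data fixed. Put $H=X-x$ and $\bar H=\mathbb E_\alpha H$.

The matrix $t=(t_e)$ belongs to $\mathrm{Box}(x)\subset\mathcal P_\epsilon$. Hence $\ell(T)\le\ell(t)$, and Assumption 2 gives
$$
\frac{L^2}2\sum_e\delta_e(T_e-t_e)^2\le\sum_e\delta_ew_e(T_e-t_e).
$$

If $w_e>0$ then $t_e=a_+(x_e)$, and if $w_e<0$ then $t_e=a_-(x_e)$. In all cases $w_et_e=w_ex_e+\epsilon|w_e|(\gamma^2-x_e^2)$. By (18),
$$
w_e(T_e-t_e)\le\mathbb E_\alpha\big[w_eH_e-\epsilon|w_e|(X_e^2-x_e^2)\big]=\mathbb E_\alpha\big[\zeta_eH_e-\epsilon|w_e|H_e^2\big].
$$

If $w_e>0$ and $\bar H_e<0$, then (18) and the concavity of $a_+$ give
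$$t_e-T_e\ge a_+(x_e)-a_+(x_e+\bar H_e)\ge|\bar H_e|/2.$$
If $w_e<0$ and $\bar H_e>0$, the convexity of $a_-$ similarly gives $T_e-t_e\ge|\bar H_e|/2$.

Combining these facts with (16), we obtain
$$
\frac{L^2}8\Gamma(\bar H)\le\mathbb E_\alpha Q(H)\le-c\epsilon\,\mathbb E_\alpha\|H\|_\Pi^2+CD/\epsilon.
$$
Therefore
$$
\Gamma(\bar H)\le CD/\epsilon,\qquad\mathbb E_\alpha V(H)\le2\,\mathbb E_\alpha\|H\|_\Pi^2+CD\le CD/\epsilon^2.
\tag{19}
$$

**Step 3: from observed entries to all entries.** We use Maurey's sampling argument (Pisier 1981). Let $H^{(J)}$ be the average of $J$ independent copies of $H$ under $\alpha$. Each summand of $\Gamma$ has a $2\delta_e$-Lipschitz derivative. Expanding around $\bar H$ and using (19),
$$
\mathbb E_\alpha\Gamma(H^{(J)})\le\Gamma(\bar H)+J^{-1}\mathbb E_\alpha V(H)\le CD/\epsilon.
$$
By Jensen's inequality and (17),
$$
c\|\bar H\|_\Pi^2\le c\,\mathbb E_\alpha\|H^{(J)}\|_\Pi^2\le\mathbb E_\alpha\Gamma(H^{(J)})+CJD\le CD/\epsilon.
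$$

Finally, $T-\Theta=\bar H+B$ with $B=(T-\mathbb E_\alpha X)+(x-\Theta)$. By (18) and Lemma 4, $|B_e|\le C\epsilon$. The bounds (5) follow from the triangle inequality and $p\|\bar H\|_F^2\le\|\bar H\|_\Pi^2$. $\square$

### Proofs of Theorem 1 and Corollary 1

The lower bounds in Theorem 1 follow from Theorem 2(a) with $q=1$. Indeed, the hypotheses make $\nu_\Pi\ge\nu_F$ large, so $\mathbb P(E_\star)<1/2$ for some member of the family.

The first term in each upper bound is (4) with $\mu=n$. For the second terms, use (5) with $\epsilon^3=\log(2m)/(pd)$ for $\mathrm{err}_F$ and $\epsilon^3=\log(2m)/d$ for $\mathrm{err}_\Pi$. If this $\epsilon$ exceeds $\epsilon_0$, the bound holds trivially, because both errors are at most $4\gamma^2$.

The upper bound in Corollary 1 follows in the same way with $\epsilon^3=D/N$. For the lower bound, set $\Theta$ and $\pi$ to zero outside the first $m'=\lfloor N/n\rfloor$ rows. Minimizing $R$ over the remaining rows defines a penalty on $m'\times n$ matrices, and the first $m'$ rows of $\widehat\Theta$ solve (3) for that penalty. Apply Theorem 2(a) to this smaller problem, with $\star=\Pi$, $q=1$ and $p=(r/m')^{1/3}$. It gives the level
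$$N^{-1}\|\widehat\Theta-\Theta\|_\Pi^2\ge cN^{-1}rn\,(m'/r)^{1/3}\ge c(rn/N)^{2/3}.\qquad\square$$

## Appendix B: Technical Lemmas

We use two standard concentration bounds. If $W$ is a sum of independent variables with values in $[0,a]$, the Chernoff bounds give, for $u>0$,
$$
\mathbb P(W>2\,\mathbb EW+au)\le e^{-u},\qquad\mathbb P(W<\tfrac12\mathbb EW-au)\le e^{-u}.
\tag{20}
$$
If $V_1,\dots,V_N$ are independent with $\mathbb Ee^{c|V_i|}\le C$, Bernstein's inequality gives $\mathbb P(\sum_i(V_i-\mathbb EV_i)<-\eta N)\le e^{-c'\eta^2N}$ for $0<\eta\le1$.

**Lemma 1.** *Let $Y_e$ have parameter $\theta\in[-\gamma,\gamma]$, and put $\xi=Y_e-G_e'(\theta)$. Then $\mathbb Ee^{t\xi}\le e^{U^2t^2/2}$ for $|t|\le1/K$, and hence $\mathbb Ee^{|\xi|/K}\le C$. There is a constant $b>0$ with $\mathbb P(\xi>b)\ge b$ and $\mathbb P(\xi<-b)\ge b$.*

*Proof.* We have $\log\mathbb Ee^{t\xi}=G_e(\theta+t)-G_e(\theta)-tG_e'(\theta)\le U^2t^2/2$. By Hölder's inequality, $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}\ge c$. Since $\xi$ is centered, its positive and negative parts both have mean $\mathbb E|\xi|/2$. Apply the Paley–Zygmund inequality to each. $\square$

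**Lemma 2.** *Let $z_i=\delta_i(1+|\xi_i|)$, where the $\delta_i$ are Bernoulli, the $\xi_i$ are as in Lemma 1, and all are independent. If $\sum_i\mathbb E\delta_i\le u$, then*
$$\mathbb P\Big(\sum_iz_i>Cu\Big)\le e^{-u},\qquad\mathbb P\Big(\sum_iz_i^2>Cu\Big)\le Ce^{-c\sqrt u}.$$

*Proof.* The first bound follows from $\mathbb Ee^{z_i/K}\le1+C\,\mathbb E\delta_i$ and Markov's inequality.

For the second, note that $\mathbb P(\max_iz_i>\sqrt u)\le Cue^{-\sqrt u/K}$. Put $y_i=z_i^2\,1\{z_i\le\sqrt u\}/(2K\sqrt u)$. Since $y_i\le z_i/(2K)$,
$$
\mathbb Ee^{y_i}\le1+\mathbb E[y_ie^{y_i}]\le1+\frac{\mathbb E[z_i^2e^{z_i/(2K)}]}{2K\sqrt u}\le1+\frac{C\,\mathbb E\delta_i}{\sqrt u}.
$$
Hence $\mathbb P(\sum_iy_i>C\sqrt u)\le e^{-\sqrt u}$, and the claim follows. $\square$

**Lemma 3.** *There is $\mathcal N_0\subset\mathcal M_r$ with $\log|\mathcal N_0|\le CD$ such that every member of $\mathcal M_r$ is within $1/m$, entrywise, of a member of $\mathcal N_0$.*

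*Proof.* For $\Theta\ne0$, choose a square submatrix of order $\operatorname{rank}\Theta$ with the largest absolute determinant. By Cramer's rule, every row of $\Theta$ is a combination of the chosen rows with coefficients in $[-1,1]$. So every $\Theta\in\mathcal M_r$ factors as $PQ^\top$ with $P\in[-1,1]^{m\times r}$ and $Q\in[-\gamma,\gamma]^{n\times r}$.

Divide the range of each entry of $P$ and $Q$ into $\lceil4\gamma rm\rceil$ equal intervals. Two matrices whose factors fall in the same intervals differ by at most $1/m$ entrywise. Keep one member of $\mathcal M_r$ for each pattern of intervals that occurs. There are at most $\lceil4\gamma rm\rceil^{r(m+n)}$ patterns. $\square$

**Lemma 4.** *The root $\chi_e(\theta_0)$ exists for every $\theta_0\in[-\gamma,\gamma]$. Let $\theta\in[-\gamma,\gamma]$ satisfy $|\theta-\theta_0|\le1/m\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant. Put $x=\chi_e(\theta_0)$, $w=w_e(x,Y_e)$ and $\zeta=\zeta_e(x,Y_e)$. Then*
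$$
|x-\theta|\le C\epsilon,\qquad|w-(Y_e-G_e'(\theta))|\le C\epsilon,\qquad|\mathbb E_\theta\zeta|\le C/m,\qquad\mathbb P_\theta(\pm w>b/2)\ge b.
$$

*Proof.* The value $G_e'(t_e(x,y))$ is the projection of $y$ onto $[G_e'(a_-(x)),G_e'(a_+(x))]$. So $x\mapsto\mathbb E_{\theta_0}\zeta_e(x,Y_e)$ is continuous. At $x=\gamma$ we have $\zeta_e\le w_e=Y_e-G_e'(\gamma)$, so the expectation is at most $0$. Similarly, it is at least $0$ at $x=-\gamma$. A smallest root therefore exists.

At the root, $|\mathbb E_{\theta_0}w|\le2\epsilon\gamma\,\mathbb E_{\theta_0}|w|\le C\epsilon$. Also $|t_e-x|\le\epsilon\gamma^2$, so $|w-(Y_e-G_e'(x))|\le C\epsilon$. Hence
$$L^2|x-\theta_0|\le|G_e'(x)-G_e'(\theta_0)|\le C\epsilon.$$
This proves the first two claims.

By (1) and Lemma 1, the map $\theta'\mapsto\mathbb E_{\theta'}\zeta$ is $C$-Lipschitz on $[-\gamma,\gamma]$. It vanishes at $\theta_0$, which gives the third claim. The fourth follows from the second and Lemma 1 once $C\epsilon_0\le b/2$. $\square$

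**Lemma 5.** *For every $\Theta\in\mathcal M_r$ and every $\pi$, with probability at least $1-2e^{-D}$, every minimizer $\widehat\Theta$ of $\ell$ over $\mathcal N_0$ satisfies $\|\widehat\Theta-\Theta\|_\Pi^2\le CD$.*

*Proof.* We may assume $m\ge K$, since otherwise the bound is trivial. For $X\in\mathcal C$, Assumption 2 gives
$$
\mathbb Ee^{(\ell(\Theta)-\ell(X))/2}\le\prod_e\big(1-\pi_e+\pi_ee^{-L^2(X_e-\Theta_e)^2/8}\big)\le e^{-c\|X-\Theta\|_\Pi^2}.
$$
For a net point $\Theta^0$ within $1/m$ of $\Theta$, Lemma 1 gives $\mathbb Ee^{\ell(\Theta^0)-\ell(\Theta)}\le e^{U^2n/m}$. By Markov's inequality and a union bound over $\mathcal N_0$, with the stated probability,
$$
c\|\widehat\Theta-\Theta\|_\Pi^2-CD\le\ell(\widehat\Theta)-\ell(\Theta)\le\ell(\Theta^0)-\ell(\Theta)\le CD.\qquad\square
$$
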